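# A converse of Lovász' matroid matching theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C$ be a class of finite matroids closed under minors, duals, direct sums and Dilworth truncation. We prove that Lovász' min-max formula on the maximum matroid matching holds throughout $\mathcal C$ if and only if all members of $\mathcal C$ are representable over one division ring. The contracted set of the formula may be taken from an arbitrary extension, chosen separately for each instance. We also assign to every matroid $\mathcal M$ an explicit matroid $\mathcal M^\sharp$ such that $\mathcal M$ is representable over a division ring if and only if $\mathcal M^\sharp$ has a possibly infinite extension with the double circuit property. Finite extensions characterize representability over a field in the same way. Hence it is undecidable whether a matroid has a possibly infinite extension with the double circuit property, or a pseudomodular one.

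## 1 Introduction

Let $\mathcal M$ be a matroid with ground-set $E$, rank-function $r$ and span-function $\mathrm{sp}$, and let $A\subseteq\binom E2$ be a set of pairs, which may overlap. The rank and the span of a set of pairs are those of its union. A *matroid matching* is a set $B\subseteq A$ with $r(B)=2|B|$, and $\nu_{\mathcal M}(A)$ is the largest size of one. Computing it takes exponentially many oracle calls in general [9, 14]. For linear matroids, Lovász found a min-max formula [13] and a polynomial algorithm [14].

His formula involves points which need not belong to the matroid. We call $\mathcal L$ an *extension* of $\mathcal M$ if $\mathcal M$ is a restriction of $\mathcal L$. Our matroids are finite, except that an extension may be an infinite matroid of finite rank. A *certificate* for $A$ consists of an extension $\mathcal L$, a set $Z\subseteq E(\mathcal L)$ and a partition $A_1,\dots,A_t$ of $A$. Its *value* is

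$$r_{\mathcal L}(Z)+\sum_{i=1}^t\left\lfloor\frac{r_{\mathcal L}(A_i\cup Z)-r_{\mathcal L}(Z)}2\right\rfloor, \tag{1}$$

and this is always at least $\nu_{\mathcal M}(A)$. We say that $\mathcal M$ *obeys Lovász' formula* if every $A$ has a certificate of value $\nu_{\mathcal M}(A)$. The extension may depend on $A$, and no structure is required of it.

The standard sufficient condition is due to Dress and Lovász [6]. The *nullity* of a set $X$ is $|X|-r(X)$. A *double circuit* is a set $U$ of nullity two which is a union of circuits. The complements in $U$ of its circuits form a partition of $U$, and $U$ is *non-trivial* if there are at least three classes. A matroid has the *double circuit property* (*DCP*) if, for every non-trivial double circuit of every contraction, the spans of its circuits have a non-loop in common.

**Theorem 1.1** (Lovász [12], Dress and Lovász [6]). *If $\mathcal L$ has the DCP, then every finite set $A$ of pairs has a certificate of value $\nu_{\mathcal L}(A)$ with $Z\subseteq E(\mathcal L)$.*

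Several non-linear matroids have the DCP, for example the full algebraic ones [6]. Björner and Lovász [2] generalized modular matroids to pseudomodular ones, and Hochstättler and Kern [8] showed that these have the DCP. Makai [15] proved it for dense count matroids, which arise by Dilworth truncation. Hewetson, Jackson, Nixon and Smith [7] study the property in rigidity matroids.

Makai asks which matroids have an extension with the DCP, and he asks for classes giving a unified view of the solvable cases. He stresses that the matroids of applications are built by a few standard operations, of which Dilworth truncation is the least understood in this theory. One would therefore like a class which is stable under these operations, obeys the formula, and goes beyond linear algebra. We show that there is none.

The *Dilworth truncation* $D(\mathcal M)$ has ground-set $\binom E2$, and a set $I$ is independent in it if $r(\bigcup J)\ge|J|+1$ for all non-empty $J\subseteq I$. Its simplification is the usual matroid on the lines of $\mathcal M$. A class of matroids is *closed* if it is closed under isomorphism, minors, duals, direct sums and $D$. Adjoints are defined in Section 2. Our main results are as follows.

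**Theorem 1.2.** *For a closed class $\mathcal C$, the following are equivalent.*

*(i) Every member of $\mathcal C$ obeys Lovász' formula.*

*(ii) Every member of $\mathcal C$ has an extension with the DCP.*

*(iii) Every member of $\mathcal C$ has an adjoint.*

*(iv) There is a division ring over which every member of $\mathcal C$ is representable.*

**Theorem 1.3.** *Let $p$ be zero or a prime. The class $\mathcal R_p$ of matroids representable over some division ring of characteristic $p$ is closed.*

Thus a closed class obeys the formula exactly when it lies in one of the classes $\mathcal R_p$. For the DCP, a single matroid is enough. In Section 2 we construct $\mathcal M^\sharp$ from $\mathcal M$ by adding coloops, restricting, taking Dilworth truncations and dualizing once.

**Theorem 1.4.** *A matroid $\mathcal M$ is representable over a division ring if and only if $\mathcal M^\sharp$ has an extension with the DCP. The same holds with "pseudomodular extension". Moreover, $\mathcal M$ is representable over a field if and only if $\mathcal M^\sharp$ has a finite extension with the DCP.*

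The closest earlier result is that of Bérczi, Gehér, Imolay, Lovász, Padró and Schwarcz [1], who characterize representability over division rings by iterated tensor products. Their theorem is the last step in our proof of Theorem 1.2. Our work is to obtain tensor products from matching certificates. We show that one optimal certificate of a suitable instance supplies common points for many double circuits at once. In a dual matroid these points form an adjoint, and the adjoints of suitable Dilworth truncations contain the tensor products.

Section 2 describes the constructions and Section 3 lists consequences. The proofs of the three theorems are completed in Section 4.

## 2 Preliminaries

Submodularity gives

$$r(\mathrm{sp}(X)\cap\mathrm{sp}(Y))\le r(X)+r(Y)-r(X\cup Y). \tag{2}$$

If the right hand side equals $r(X\cap Y)$, then $X,Y$ is a *modular pair*, and $\mathrm{sp}(X)\cap\mathrm{sp}(Y)=\mathrm{sp}(X\cap Y)$. Any two subsets of an independent set form such a pair. Sets are *skew* if the rank of their union is the sum of their ranks.

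Theorem 1.2 is trivial if all members of $\mathcal C$ have rank zero. Otherwise $\mathcal C$ contains the free matroids, and we assume this from now on.

For $k\ge1$, let $D_k(\mathcal M)$ be the matroid on $\binom E{k+1}$ in which $I$ is independent if $r(\bigcup J)\ge|J|+k$ for all non-empty $J\subseteq I$. Thus $D_1=D$. By Edmonds' theorem on intersecting submodular functions (see [19]), the rank of a set $I$ of non-loops is

$$\min\sum_j\Big(r\big(\textstyle\bigcup I_j\big)-k\Big), \tag{3}$$

taken over the partitions of $I$ into non-empty classes $I_j$. If the unions of two classes meet in a set of rank at least $k$, then merging these classes does not increase the sum. So some optimal partition has no two such classes. We call it *reduced*.

**Claim 2.1.** *The non-loops of $D_{k+1}(\mathcal M)$ form a matroid isomorphic to a restriction of $D(D_k(\mathcal M))$.*

*Proof.* To each independent $(k+2)$-set $T$ assign a pair $\{T-a,T-b\}$, where $a\ne b$ are in $T$. For a non-empty family $J$ of such sets, let $J'$ consist of the members of the assigned pairs, and let $r'$ be the rank-function of $D_k(\mathcal M)$.

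If $r'(J')\ge|J|+1$, then $r(\bigcup J)\ge|J|+k+1$ by (3). Conversely, let $J$ be independent in $D_{k+1}(\mathcal M)$, and take a reduced optimal partition of $J'$. Since $T-a-b$ has rank $k$, the two members of each pair lie in one class. So the partition divides $J$ into non-empty sets $J_j$, and $r'(J')\ge\sum_j(|J_j|+1)\ge|J|+1$. □

Next we make several copies of a matroid, with switches that identify them. Let $k=r(E)\ge1$ and $V=\{0,\dots,n-1\}$. Add to $\mathcal M$ disjoint $k$-sets $W_v$ $(v\in V)$ of new coloops, and apply $D_k$. Let $\mathcal M^{(n)}$ be the restriction of the result to the elements

$$e^v=W_v+e\quad(e\in E,\ v\in V)$$

and to the sets

$$\Delta^{uv}=\{W_u+w:w\in W_v\}\quad(u<v).$$

By Claim 2.1, a closed class containing $\mathcal M$ contains $\mathcal M^{(n)}$. (The loops come from loops of $\mathcal M$, and are restored by a direct sum.) For $S\subseteq E$ write $S^v=\{e^v:e\in S\}$.

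**Claim 2.2.** *Let $S_v\subseteq E$ for $v\in V$, and let $G$ be a graph on $V$. The union of the sets $(S_v)^v$ and of the sets $\Delta^{uv}$ with $uv\in G$ has rank*

$$\sum_C\Big(k(|C|-1)+r\big(\textstyle\bigcup_{v\in C}S_v\big)\Big), \tag{4}$$

*where $C$ runs over the components of $G$.*

*Proof.* Discard the loops and take a reduced optimal partition in (3). At most one class has $W_v$ in its union. Hence the elements belonging to one component of $G$ lie in one class.

Suppose that a class comprises the components $C_1,\dots,C_q$, and put $S_{(i)}=\bigcup_{v\in C_i}S_v$. Its contribution to (3) is
$$\sum_ik(|C_i|-1)+(q-1)k+r\big(\textstyle\bigcup_iS_{(i)}\big).$$
Every subset of $E$ has rank at most $k$, so the last two terms add up to at least $\sum_ir(S_{(i)})$. Thus the partition into components is optimal, and its value is (4). □

To make a matroid $\mathcal M$ connected, delete its loops and add three coloops. Then add two further coloops $a,b$, apply $D$, and keep the pairs which meet $\{a,b\}$. Call the result $\mathcal M^+$. The pairs $\{e,a\}$ contain a copy of $\mathcal M$ without its loops. For each $e$, the pairs $\{e,a\},\{e,b\},\{a,b\}$ form a circuit. So $\mathcal M^+$ is connected, and its rank is at least four. We define

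$$\mathcal M^\sharp=\Big(\big((\mathcal M^+)^{(2)}\big)^{(2)}\Big)^*.$$

The next statement is well known for fields (Mason [16], Lovász [11]). We include a proof which also covers division rings.

**Claim 2.3.** *If $\mathcal M$ is representable over a division ring $K$, then $D(\mathcal M)$ is representable over a division ring containing $K$. If $K$ is a field, then the latter can be chosen to be a field.*

*Proof.* We may assume that $\mathcal M$ is loopless and is given by vectors of a right vector space. Consider a division ring $K'\supseteq K$, commutative if $K$ is, and a linear functional $h$ over $K'$ which vanishes on none of these vectors. An example is $h=(1,t,t^2,\dots)$ over the Laurent series in a central variable $t$.

Rescale each vector $a$ so that $h(a)=1$, and assign $u_e=a-b$ to the pair $e=\{a,b\}$. Choose $K'$ and $h$ so that the matroid $\mathcal N$ of the vectors $u_e$ has as many independent sets as possible. For $J\neq\emptyset$, the vectors $u_e$ $(e\in J)$ lie in a hyperplane of the space spanned by $\bigcup J$. So the independent sets of $\mathcal N$ are independent in $D(\mathcal M)$.

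Conversely, let $J$ be a circuit of $\mathcal N$, with relation $\sum_{g\in J}u_gc_g=0$, and let $W$ be the span of these $u_g$. The two vectors of a pair $g\in J$ have the same image $a_g$ modulo $W$. For distinct $e,f\in J$ there is a functional $\delta$ with $\delta(u_e)c_e=1$, $\delta(u_f)c_f=-1$, and $\delta(u_g)=0$ for the other members of $J$. Pass to $K'((t))$ and $h+t\delta$. The new vectors are
$$u_g(t)=u_g-t\big(a\delta(a)-b\delta(b)\big)+O(t^2),\qquad g=\{a,b\}.$$

Independent sets remain independent, so $J$ remains dependent by our choice. Scale a relation $\sum u_g(t)c_g(t)=0$ so that its coefficients are power series with $c_g(0)=c_g$. Modulo $W$, the coefficient of $t$ gives $\sum a_g\delta(u_g)c_g=0$, that is, $a_e=a_f$. Hence all vectors of $\bigcup J$ agree modulo $W$, and $r(\bigcup J)\le\dim W+1=|J|$. So $J$ is dependent in $D(\mathcal M)$. □

For $S\subseteq E$, let $S^\perp$ be the set of hyperplanes of $\mathcal M$ containing $S$. An *adjoint* of a rank $k$ matroid $\mathcal M$ (Cheung [4]) is a matroid $\mathcal A$ on the set of its hyperplanes in which every $S^\perp$ is a flat of rank $k-r(S)$. In particular, $\mathcal A$ is simple and has rank $k$.

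**Claim 2.4.** *(i) In the definition it suffices that $S^\perp$ is a flat of rank at most $k-r(S)$.*

*(ii) An adjoint of a connected matroid is connected.*

*(iii) If an adjoint of $\mathcal M$ is representable over $K$, then $\mathcal M$ is representable over the opposite ring of $K$.*

*Proof.* For (i), observe that the flats $F^\perp$ strictly decrease along a maximal chain of flats $F$ from $\mathrm{sp}(S)$ to $E$.

For (ii), suppose that $\mathcal A=\mathcal A_1\oplus\mathcal A_2$ with non-empty summands. For each $e\in E$, the flat $\{e\}^\perp$ has rank at least $k-1$, so it contains one of the summands. Let $E_i$ be the intersection of the hyperplanes forming $\mathcal A_i$. Then $E=E_1\cup E_2$ and $r(E_i)\le k-r(\mathcal A_i)<k$. So $r(E_1)+r(E_2)\le k$, and $\mathcal M$ is disconnected.

For (iii), represent $\mathcal A$ in $K^k$, and let $\varphi_e$ be a functional whose kernel is spanned by $\{e\}^\perp$. The functionals of a set $S$ vanish on $S^\perp$, so their rank is at most $r(S)$. If $S$ is independent and $e\in S$, take a hyperplane containing $S-e$ but not $e$. Its vector is annihilated by all the functionals of $S$ except $\varphi_e$. So these functionals are independent. □

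Finally, a *tripling* of a matroid $\mathcal N$ on $E$ is a matroid on three disjoint copies $E_1,E_2,E_3$ of $E$, called *layers*, such that

- the first layer is $\mathcal N$,
- the layers are pairwise skew, and
- for each $e\in E$, any two of $e_1,e_2,e_3$ span the third.

For $S\subseteq E$, the sets $S_1\cup E_3$ and $S_2\cup E_3$ have the same span, so $r(S_1)=r(S_2)$. By symmetry, every layer is a copy of $\mathcal N$, and the total rank is twice that of $\mathcal N$. By a criterion of Las Vergnas (see [1, Proposition 2.3]), a tripling is therefore a tensor product of $\mathcal N$ and $U_{2,3}$.

**Theorem 2.5** (Bérczi et al. [1, Theorem 1.1]). *A connected matroid $\mathcal N$ is representable over a division ring if and only if for every $s$ there are matroids $\mathcal N=\mathcal N_0,\dots,\mathcal N_s$, each a tensor product of the preceding one and $U_{2,3}$.*

## 3 Special cases

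### 3.1 The class generated by one matroid

Theorems 1.2 and 1.3 turn the min-max formula into a test of linearity.

**Corollary 3.1.** *A matroid is representable over a division ring if and only if all members of the smallest closed class containing it obey Lovász' formula.*

Count matroids are linear, so they pass this test. Makai's theorem [15] gives more in their case, namely a small combinatorial extension in which the certificates can be found.

### 3.2 Non-linear matroids with the DCP

Every matroid of rank three has a modular extension, obtained by repeatedly adding a common point to two disjoint lines. So the non-Desargues matroid $\mathcal M$ obeys Lovász' formula. It is representable over no division ring. By our theorems, $\mathcal M^\sharp$ has no extension with the DCP, and some matroid built from $\mathcal M$ has an instance with no optimal certificate in any extension.

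Full algebraic matroids have the DCP [6]. Hence, if $\mathcal M^\sharp$ is algebraic, then $\mathcal M$ is representable over a division ring.

Dilworth truncation cannot be omitted from Theorem 1.2. Consider the direct sums of matroids which are each representable over some division ring. This class is closed under the other operations, and its members have modular extensions. It contains the direct sum of the Fano and non-Fano matroids, which no division ring represents.

### 3.3 Recognizing the matroids which have a DCP extension

Kühne, Pendavingh and Yashfe [10, Theorem 4.1] proved that it is undecidable whether a matroid is representable over a division ring. Since $\mathcal M^\sharp$ is computable from $\mathcal M$, Theorem 1.4 has the following consequence for Makai's question.

**Corollary 3.2.** *No algorithm decides whether a finite matroid has a possibly infinite extension with the DCP. The same holds for pseudomodular extensions.*

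The analogous statement for algebraic representations was proved by Boege and Yashfe [3].

## 4 Centres of double circuits

A *triad* is a triple $(P,Q,R)$ of disjoint independent sets, called its *classes*, such that the union of any two has nullity one and the union of all three has nullity two. The model is three lines through a point which do not lie in a plane. A *centre* of the triad is a non-loop, possibly of an extension, in $\mathrm{sp}(P)\cap\mathrm{sp}(Q)\cap\mathrm{sp}(R)$. The main step towards Theorem 1.2 is the following.

**Theorem 4.1.** *If all members of a closed class $\mathcal C$ obey Lovász' formula, then every $\mathcal N\in\mathcal C$ has an extension containing a centre of each triad of $\mathcal N$.*

We prepare its proof with two claims.

**Claim 4.2.** *For a triad $(P,Q,R)$ there are non-empty sets $P'\subseteq P$, $Q'\subseteq Q$, $R'\subseteq R$ such that the circuits in $P\cup Q\cup R$ are exactly $P'\cup Q'$, $P'\cup R'$ and $Q'\cup R'$. A matroid with the DCP contains a centre of each of its triads.*

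*Proof.* The union $U$ of the circuits in $P\cup Q\cup R$ is a double circuit. The circuits in $Q\cup R$, $P\cup R$ and $P\cup Q$ are distinct, because the classes are independent. So their complements in $U$ are disjoint and non-empty. These complements contain $U\cap P$, $U\cap Q$ and $U\cap R$ respectively, so they are equal to these sets. This proves the first statement.

The DCP gives a non-loop in the spans of the three circuits. The circuits $P'\cup Q'$ and $P'\cup R'$ form a modular pair, so this element lies in $\mathrm{sp}(P')$. The other two classes are symmetric. □

**Claim 4.3.** *Let $(P_j,Q_j,R_j)$, $j=1,\dots,m$, be triads with classes of even size, and suppose that the $m$ sets $P_j\cup Q_j\cup R_j$ are skew. Let $A$ consist of all pairs contained in a single class. Take a certificate of value $\nu(A)$, and put $g(X)=r_{\mathcal L}(X\cup Z)-r_{\mathcal L}(Z)$. Then $r_{\mathcal L}(Z)=m$, and each of the $3m$ classes is dependent in the matroid with rank-function $g$.*

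*Proof.* Write $r=r_{\mathcal L}$ and $z=r(Z)$. Let $U$ be the union of the triads, so that $r(U)=|U|-2m$.

A matching covers an even part of every class, and it covers at most one class of each triad completely. Hence $\nu(A)\le|U|/2-2m$. Fix $q_j\in Q_j'$ and $s_j\in R_j'$, with the notation of Claim 4.2. Deleting all these elements from $U$ leaves an independent set $I$. Delete in addition any $q_j'\in Q_j-q_j$ and any $s_j'\in R_j-s_j$ for each $j$. What remains is the union of a matching of size $|U|/2-2m$. We call these maximum matchings *standard*.

Let $B$ be any maximum matching, and put
$$B_i=B\cap A_i,\qquad a_i=\lfloor g(A_i)/2\rfloor,\qquad n_i=2|B_i|-g(B_i)\ge0.$$
From $g(B_i)\le2a_i+1$ we get $|B_i|\le a_i+n_i$. Moreover,
$$\sum_in_i\le2|B|-g(B)=r(B)+z-r(B\cup Z)\le z.$$
Since $|B|=z+\sum a_i$, equality holds everywhere. Therefore

$$Z\subseteq\mathrm{sp}(B),\qquad\sum_in_i=z,\qquad g(B_i)=2a_i+n_i,\qquad n_i\in\{0,1\}. \tag{5}$$

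The unions of the standard matchings are subsets of the independent set $I$, and their intersection is $P=\bigcup P_j$. So (5) gives $Z\subseteq\mathrm{sp}(P)$. By symmetry $Z\subseteq\mathrm{sp}(Q)$, where $Q=\bigcup Q_j$. As $P\cup Q$ has nullity $m$, inequality (2) yields $z\le m$.

Now fix a standard matching $B$, and consider the $2m$ *omitted* pairs $\{q_j,q_j'\}$ and $\{s_j,s_j'\}$. They belong to $A$. Each of them raises the rank of $B$ by at most one, because it completes a second class of its triad. Together they raise it by $2m$. So each raises it by one, and any two raise it by two. The same holds for $g$, since $Z\subseteq\mathrm{sp}(B)$.

If an omitted pair $e$ lies in $A_i$, then submodularity gives $g(B_i)+1\le g(B_i+e)\le2a_i+1$. By (5), we have $n_i=0$, and the $2a_i+2$ elements covered by $B_i+e$ are $g$-dependent. A second omitted pair in $A_i$ would give $g(A_i)\ge2a_i+2$, which is impossible. Together with the $z$ sets $B_i$ having $n_i=1$, this yields $2m+z$ disjoint $g$-dependent subsets of $U$. Choose a $g$-circuit in each.

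The $g$-nullity of $U$ is exactly $2m+z$. So deleting one element from each chosen circuit, in any way, leaves a $g$-independent set. It follows that $U$ contains no other $g$-circuit, since the deleted elements could be chosen to avoid it.

Every $r$-circuit is a union of $g$-circuits. Thus $P_j'\cup Q_j'$ and $P_j'\cup R_j'$ are unions of the chosen disjoint circuits, and so is their intersection $P_j'$. By symmetry, each of the $3m$ classes contains a chosen circuit. Hence $3m\le2m+z$, and $z=m$. □

*Proof of Theorem 4.1.* List the triads of $\mathcal N$, and let $m$ be their number. We may assume $m\geq1$. Add three coloops $c_1,c_2,c_3$ to $\mathcal N$, and in each triad add $c_i$ to the $i$-th class if that class is odd. A centre of an enlarged triad is a centre of the original one. For example, it lies in the spans of $P+c_1$ and $E(\mathcal N)+c_2$, which form a modular pair with intersection $P$. So we may work with $m$ triads having even classes, in a matroid $\mathcal N\in\mathcal C$ of rank $k$ on a set $E$.

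Place the $j$-th triad in the $j$-th copy of $\mathcal N^{(m+1)}$, for $j\in[m]=\{1,\dots,m\}$. The copies are skew by (4). As $\mathcal N^{(m+1)}\in\mathcal C$, the instance of Claim 4.3 has a certificate of value $\nu(A)$. Let $g$ be as in that claim, and put $\lambda(X)=r_{\mathcal L}(X)-g(X)$.

The function $\lambda$ is non-negative and increasing, depends only on the span, and is at most $r_{\mathcal L}(Z)=m$. For skew sets we have $\lambda(X\cup Y)\ge\lambda(X)+\lambda(Y)$. For $J\subseteq[m]$, write $E^J=\bigcup_{j\in J}E^j$ and $\Delta^J=\bigcup_{j\in J}\Delta^{0j}$. Two facts follow.

(a) If $X$ spans a class of the $j$-th triad for every $j\in J$, then $\lambda(X)\ge|J|$. Indeed, these classes are $g$-dependent and skew.

(b) If $X$ is skew to $E^{[m]-J}$, then $\lambda(X)\le|J|$. Indeed, $\lambda(E^{[m]-J})\ge m-|J|$ by (a).

Take new elements $p_1,\dots,p_m$, write $p_J=\{p_j:j\in J\}$, and define
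$$\rho(S\cup p_J)=g(S^0\cup\Delta^J)-(k-1)|J|\qquad(S\subseteq E,\ J\subseteq[m]).$$
This function is integer-valued and submodular. By (4), both $E^0$ and $\Delta^{0j}$ are skew to $E^{[m]}$. So (b) gives $\rho(S)=r_{\mathcal N}(S)$ and $\rho(p_j)=1$.

The set $E^0\cup\Delta^J$ has rank $k(|J|+1)$ and has the same span as $E^0\cup E^J$. By (a) and (b), its $\lambda$-value is $|J|$. Hence $\rho(E\cup p_J)=k$ for every $J$. Submodularity now shows that adding $p_j$ never decreases $\rho$, and adding an element of $E$ clearly does not. So $\rho$ is the rank-function of an extension of $\mathcal N$.

Let $P$ be a class of the $j$-th triad. By (4), the set $P^0\cup\Delta^{0j}$ has rank $k+|P|$ and spans $P^j$. Then (a) gives
$$\rho(P+p_j)\le k+|P|-1-(k-1)=|P|.$$
Thus $p_j$ is a centre of the $j$-th triad. □

The next claim shows what the centres are in a dual matroid. For $S\subseteq E$ put $\bar S=E-S$.

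**Claim 4.4.** *Let $\mathcal M$ have rank $k\ge1$, and put $\Delta=\Delta^{01}$. For every hyperplane $H$ of $\mathcal M$, the triple $(\bar H^0,\bar H^1,\Delta)$ is a triad of $(\mathcal M^{(2)})^*$. If an extension contains a centre $p_H$ of each of these triads, then the elements $p_H$ form an adjoint of $\mathcal M$.*

*Proof.* The nullity $\eta$ of a set in $(\mathcal M^{(2)})^*$ is $2k$ minus the rank of its complement in $\mathcal M^{(2)}$. By (4), for $S,T\subseteq E$,
$$\eta(\bar S^0\cup\bar T^1)=k-r(S\cup T),\qquad\eta(\bar S^0\cup\bar T^1\cup\Delta)=2k-r(S)-r(T).$$
Taking $S,T\in\{H,E\}$ proves the first statement. Taking $T=E$ shows that $\bar S^0$ and $\Delta$ are independent, and that their union has nullity $k-r(S)$.

If $H\supseteq S$, then $p_H\in\mathrm{sp}(\bar S^0)\cap\mathrm{sp}(\Delta)$. By (2), this flat has rank at most $k-r(S)$. If $H\not\supseteq S$, then $\bar S^0\cup\bar H^1$ is independent. As $p_H$ is a non-loop spanned by $\bar H^1$, it is not spanned by $\bar S^0$.

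So the centres are distinct, and those indexed by $S^\perp$ form a flat of rank at most $k-r(S)$ in the restriction to the centres. Claim 2.4(i) applies. □

**Claim 4.5.** *Let $\mathcal M$ have rank $k\ge1$, let $n=2^s$, and let $\mathcal A$ be an adjoint of $\mathcal M^{(n)}$. Then $\mathcal A$ has restrictions $\mathcal A_0,\dots,\mathcal A_s$ such that $\mathcal A_0$ is isomorphic to an adjoint of $\mathcal M$, and $\mathcal A_{i+1}$ is a tripling of $\mathcal A_i$ for $i<s$.*

*Proof.* For $S\subseteq E$ and $\emptyset\ne X\subseteq V$, let $[S,X]$ be the flat of $\mathcal M^{(n)}$ spanned by

- the sets $S^v$ with $v\in X$,
- the sets $E^v$ with $v\notin X$, and
- the sets $\Delta^{uv}$ with $u,v$ both inside or both outside $X$.

By (4), its rank is $kn-k+r(S)$, and it contains $e^v$ if and only if $v\notin X$ or $e\in\mathrm{sp}(S)$. So for hyperplanes $H$ of $\mathcal M$, the flats $[H,X]$ are distinct elements of $\mathcal A$.

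Put $\mathcal X_0=\{\{0\}\}$. Let $\mathcal X_{i+1}$ consist of the sets $X$, $X'$ and $X\cup X'$, where $X\in\mathcal X_i$ and $X'=\{v+2^i:v\in X\}$. Then $\mathcal X_i$ is a family of subsets of $\{0,\dots,2^i-1\}$ which includes all its singletons. Let $\mathcal A_i$ be the restriction of $\mathcal A$ to the elements $[H,X]$ with $X\in\mathcal X_i$.

We have $[H,\{0\}]\supseteq[S,\{0\}]$ if and only if $H\supseteq S$. So $S^\perp$ corresponds to the trace on $\mathcal A_0$ of a flat of rank $k-r(S)$. By Claim 2.4(i), $\mathcal A_0$ is an adjoint of $\mathcal M$.

The three layers of $\mathcal A_{i+1}$ are given by the sets $X$, $X'$ and $X\cup X'$. Fix $H$ and $X\in\mathcal X_i$. Take $H^v$ for $v\in X\cup X'$, take $E^v$ for the other $v$, and take $\Delta^{uv}$ whenever $u,v$ lie in the same one of the sets $X$, $X'$, $V-X-X'$. Their union has rank $kn-2$, and it is contained in $[H,X]$, $[H,X']$ and $[H,X\cup X']$. These three elements therefore lie on a line of the simple matroid $\mathcal A$, and any two of them span the third.

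It remains to prove skewness. Put $q=2^i$. The hyperplanes in the first layer contain all $E^v$ with $v\ge q$. Those in the second contain all $E^v$ with $v<q$ or $v\ge2q$. Those in the third contain all $\Delta^{v,v+q}$ with $v<q$ and all $E^v$ with $v\ge2q$. In each case the common part listed has rank $k(n-q)$. So each layer has rank at most $kq$.

Let $\{b_1,\dots,b_k\}$ be a basis of $\mathcal M$, and let $H_j$ be spanned by its members other than $b_j$. Consider the $2kq$ elements $[H_j,\{v\}]$ with $v<2q$. The flat $\{b_j^v\}^\perp$ of $\mathcal A$ contains all of them except $[H_j,\{v\}]$, so they are independent. Thus $\mathcal A_{i+1}$ has rank at least $2kq$. Any two layers span it, so they are skew. □

*Proof of Theorem 1.2.* Suppose (i), and let $\mathcal M\in\mathcal C$ have positive rank. Then $(\mathcal M^{(2)})^*\in\mathcal C$, so Theorem 4.1 and Claim 4.4 give an adjoint of $\mathcal M$. A matroid of rank zero has the empty adjoint. This proves (iii).

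Suppose (iii), and let $\mathcal M\in\mathcal C$. The matroids $(\mathcal M^+)^{(2^s)}$ belong to $\mathcal C$, so they have adjoints. By Claim 4.5, for every $s$ some adjoint of $\mathcal M^+$ starts a sequence of $s$ triplings. There are only finitely many adjoints of $\mathcal M^+$, so one of them starts arbitrarily long sequences. It is connected by Claim 2.4(ii), and hence representable over a division ring by Theorem 2.5. By Claim 2.4(iii), $\mathcal M^+$ is representable over a division ring too, and so is $\mathcal M$.

Now list the members of $\mathcal C$ up to isomorphism as $\mathcal M_1,\mathcal M_2,\dots$, and let the division ring $K_n$ represent $\mathcal M_1\oplus\dots\oplus\mathcal M_n\in\mathcal C$. Representability of a fixed matroid is a first order property. So a non-principal ultraproduct of the $K_n$ is a division ring representing every member. This proves (iv).

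A matroid represented over a division ring extends to the whole vector space, with copies of vectors added if necessary. This extension is modular, hence pseudomodular, and it has the DCP [2, 8]. So (iv) implies (ii). Finally, (ii) implies (i) by Theorem 1.1. □

*Proof of Theorem 1.3.* Minors are represented over the same division ring, and duals over the opposite one. Two division rings of equal characteristic embed in a common one by a theorem of Cohn [5], which gives direct sums. Dilworth truncation is covered by Claim 2.3. □

For Theorem 1.4 we need one more observation. The idea of finding a common point of two flats inside a tensor product with $U_{2,3}$ is taken from [1].

**Claim 4.6.** *Let $X,Y$ be disjoint independent sets of $\mathcal N$ whose union has nullity one. In a tripling of $\mathcal N$, the triple $(X_1,Y_1,X_2\cup Y_3)$ is a triad. The same holds after any permutation of the layers.*

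*Proof.* The three sets are independent, and $X_1\cup Y_1$ has nullity one. The set $X_1\cup X_2\cup Y_3$ has the same span as $X_1\cup(X\cup Y)_3$. So its rank is $|X|+r(X\cup Y)$, and its nullity is one. The same applies to $Y_1\cup X_2\cup Y_3$, which has the span of $Y_1\cup(X\cup Y)_2$. The union of all three sets has the span of $(X\cup Y)_1\cup(X\cup Y)_2$, so its nullity is two. □

*Proof of Theorem 1.4.* If $\mathcal M$ is representable over a division ring, then so is $\mathcal M^\sharp$, by Claims 2.1 and 2.3. Hence $\mathcal M^\sharp$ has a modular extension, which is pseudomodular and has the DCP. If $\mathcal M$ is representable over a field, then so is $\mathcal M^\sharp$. By Rado's theorem [18], it is then representable over a finite field, and the extension can be taken finite.

Conversely, let $\mathcal L$ be an extension of $\mathcal M^\sharp$ with the DCP. This includes the pseudomodular case [8]. By Claims 4.2 and 4.4, $\mathcal L$ contains an adjoint of $(\mathcal M^+)^{(2)}$. By Claim 4.5, it contains a tripling of an adjoint $\mathcal A_0$ of $\mathcal M^+$. The matroid $\mathcal A_0$ is connected and has rank $k\ge4$. Let $F_1,F_2,F_3$ be the spans in $\mathcal L$ of the three layers. They are pairwise skew.

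Let $\Omega$ be the set of triples $(x_1,x_2,x_3)\in F_1\times F_2\times F_3$ of non-loops which have rank two. For $X\subseteq\Omega$, let $X_i$ be the family of its $i$-th coordinates. The function $X\mapsto r_{\mathcal L}(X_1)$ defines a loopless matroid $\mathcal N$ on $\Omega$. The three families of coordinates, with repeated elements read as parallel copies, form a tripling of $\mathcal N$. The matroid $\mathcal N$ contains $\mathcal A_0$ as a spanning restriction, so it is connected and has rank $k$.

We show that every line of $\mathcal N$ meets every hyperplane. Suppose that a line and a hyperplane are disjoint, and let $X$ and $Y$ be their bases. Then $X\cup Y$ has nullity one, and $X_i$ and $Y_i$ are disjoint subsets of $\mathcal L$. By Claims 4.6 and 4.2, for each $i=1,2,3$ there is a non-loop $z_i\in\mathrm{sp}(X_i)\cap\mathrm{sp}(Y_i)$ in $\mathcal L$. These three elements lie in
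$$\mathrm{sp}(X_1\cup X_2\cup X_3)\cap\mathrm{sp}(Y_1\cup Y_2\cup Y_3).$$
By (2), this flat has rank at most $2|X|+2|Y|-2(|X|+|Y|-1)=2$. So $(z_1,z_2,z_3)\in\Omega$. It lies on both the line and the hyperplane, a contradiction.

A matroid of finite rank in which every line meets every hyperplane is modular. If it is also connected and has rank at least four, then its simplification is a projective space over a division ring $K$ (see [17, 20]). Thus $K$ represents $\mathcal A_0$, and Claim 2.4(iii) gives a representation of $\mathcal M^+$, and hence of $\mathcal M$. If $\mathcal L$ is finite, then so is $K$, and it is a field by Wedderburn's theorem. □

## 5 Open Questions

Our proof takes a dual exactly once, in Claim 4.4. We do not know whether (i) still implies (iv) in Theorem 1.2 without closure under duality. This is related to the question of Björner and Lovász [2] on pseudomodular lattices with pseudomodular Dilworth truncations. If having a pseudomodular extension is preserved by $D$, then the non-Desargues matroid shows that duality is needed.

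Theorem 1.2 concerns the min-max formula and gives no lower bound on running time. The instances of Claim 4.3 are easy to solve, and it is only their certificates that may fail to exist. It remains open for which closed classes the maximum matroid matching can be computed with polynomially many oracle calls.

Corollary 3.2 allows infinite extensions. Is it decidable whether a matroid has a finite extension with the DCP? For matroids of the form $\mathcal M^\sharp$ it is, by Theorem 1.4, since representability over a field is decidable.
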